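\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,booktabs,cite}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{conjecture}{Conjecture}
\newtheorem{remark}{Remark}
\newenvironment{proof}{{\bf Proof:}}{\hfill\rule{2mm}{2mm}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\T}{\mathcal{T}}

\begin{document}

\title{The Price of Unsupervised Crowdsourcing: Instance-Optimal Cost and a Quadratic Computational Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much the absence of ground truth adds to the cost of labeling $N$ binary items, each with error probability at most~$\alpha$, on a platform with priced worker classes. Skills within a class follow an unknown distribution, and workers may be retained or dismissed. Statistically, it adds almost nothing. For every $N$, $\alpha$ and platform, one algorithm pays a constant times a lower bound that holds even when the skill distributions are known, plus a start-up cost. The start-up cost exceeds the lower bound by at most a polylogarithmic factor per class, and is negligible for large $N$ or small~$\alpha$. Computationally, the absence of ground truth can square the cost. Under a planted clique conjecture, there are instances on which every adaptive polynomial-time algorithm pays nearly the square of the optimum. This exponent is tight, and true labels for a vanishing fraction of the items close the gap.
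\end{abstract}

\section{Introduction}

A requester who builds a labeled dataset on a crowdsourcing platform wants each label to be reliable and the total bill to be small. Didwania, Nair and Hemachandra~\cite{dnh} formalized this problem for platforms that sort workers into priced classes. Their algorithms pick one class and then query randomly chosen members of it. Three features of the problem stand between this approach and the cheapest possible one.

First, workers within a class differ. Random querying sees only their average skill, whereas a requester who retains good workers may pay far less.

Second, the dataset is finite. A worker can be judged on at most $N$ answers, and the expense of finding that worker must be recovered over at most $N$ items. Limits in which the crowd is fixed and $N\to\infty$ hide both effects.

Third, there are no \emph{gold} items, i.e., items with known labels. Judging workers requires labels, and getting labels cheaply requires good workers. The obvious way to break this circle is to label some items by majority vote, but that step alone can cost far more than the entire optimal bill.

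This paper determines the cost of breaking the circle, with and without limits on computation. We obtain the following results.

\noindent{\bf 1.} We bound the cost of every adaptive algorithm from below, in terms of an optimal stopping index of each class. The bound allows the requester to know the skill distributions and to hold gold items (see Section~\ref{sec:model}).

\noindent{\bf 2.} We give an algorithm that has neither advantage, and meets this bound up to a constant factor and a start-up term. The guarantee is non-asymptotic and uniform over skill distributions (see Section~\ref{sec:alg}).

\noindent{\bf 3.} One step of that algorithm is an exhaustive search. We show that a polynomial-time variant pays at most about the square of the optimal cost. Assuming a planted clique conjecture, no adaptive polynomial-time algorithm achieves a smaller exponent (see Section~\ref{sec:poly}).

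\noindent{\bf 4.} For a crowd of spammers and rare experts, we evaluate the optimal cost explicitly. It is not monotone in $N$: a slightly larger dataset can be polynomially cheaper to label (see Section~\ref{sec:case}).

\smallskip
\noindent{\bf Related Literature}

We use the one-coin form of the Dawid--Skene model~\cite{ds}. Inference from a given set of answers is well understood in this model~\cite{zhang,gao,bonald}. On the question of which answers to buy, the closest work is that of Karger, Oh and Shah~\cite{kos}. For large datasets and workers who cannot be reused, they show that order $\log(1/\alpha)/\E[\theta^2]$ labels per item are minimax optimal, where $\theta$ is the skill of a random worker. They also note that this rate is not optimal for each crowd, and that reusing workers should help. Other adaptive schemes rely on gold items~\cite{ho}, exploit differences in item difficulty~\cite{khetan}, or select among a fixed set of crowds or workers~\cite{abraham,li}. The guarantees of~\cite{dnh} are relative to random querying, and require a very large $N$ together with $\alpha\to0$.

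Several of our tools have precedents. Our index is a ratio of the kind introduced by Gittins~\cite{gittins}. Discarding a coin when a random walk crosses a line is familiar from the most biased coin problem~\cite{karp,jamieson}. Lee and Valiant~\cite{lee} reduce adaptive lower bounds for many coins to stopping rules for one coin. In these problems the outcome of each toss is visible, while our requester cannot see whether an answer is correct. We use leave-one-out weights as in~\cite{kos}, and we judge a group of workers by the strength of its majorities, much as in~\cite{sbw}.

On the computational side, Schmidt and Zdeborov\'a~\cite{sz} found parameter regions in which message passing is suboptimal for a non-adaptive crowdsourcing model. Our hardness result concerns the cost of all adaptive polynomial-time algorithms. Its reduction uses the Gaussianization of Ma and Wu~\cite{mawu} and the rotation technique of Brennan and Bresler~\cite{bb}.

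\begin{remark}
In~\cite{dnh}, the confusion matrix of a class is viewed as an average over a population of workers. We model that population directly. The symmetric model of~\cite{dnh} is the special case in which all workers of a class have the same skill.
\end{remark}

\section{Model and Preliminaries}\label{sec:model}

This section sets up the model and derives our cost benchmark. We write $[n]=\{1,\dots,n\}$, $\mathbf I(\cdot)$ for an indicator, and $\E[X;A]=\E[X\mathbf I(A)]$. Logarithms are natural unless a base is shown. The symbols $c$ and $C$ denote positive constants that depend only on the number $\bar\theta$ below and may change from line to line. We write $a\asymp b$ when $ca\le b\le Ca$.

\subsection{Problem formulation}

There are $N$ items with unknown labels $x\in\{\pm1\}^N$, and $M\ge1$ worker classes. Class $k$ has a known price $p_k>0$ per answer and an unlimited supply of workers. Each worker has a hidden \emph{skill} $\theta$, drawn independently from an unknown distribution $F_k$ with mean $\mu_k>0$. All $F_k$ are supported on $[0,\bar\theta]$, for a fixed $\bar\theta<1$.

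A worker of skill $\theta$ who is asked about item $j$ returns $z_j\in\{\pm1\}$, which equals $x_j$ with probability $(1+\theta)/2$. Answers are independent given the skills, and a worker answers each item at most once. At each step, the requester picks an item and asks either an earlier worker or a new worker from any class. These choices may depend on the entire history.

Fix $\alpha\in(0,1/8]$ and put $L=\log(1/\alpha)$. An algorithm is \emph{$\alpha$-accurate} if, for every $x$, it halts almost surely and its output satisfies $P(\hat x_j\ne x_j)\le\alpha$ for all $j$. The aim is to minimize the expected total payment.

\subsection{Cost benchmark}

Consider one class, and drop its subscript. Let $\xi_t=1$ if a worker's $t$-th answer is correct, and $\xi_t=-1$ otherwise. Define
\[
S_t=\xi_1+\dots+\xi_t,\qquad m_t=\E[\theta\mid\xi_1,\dots,\xi_t].
\]
The \emph{index} of the class at horizon $n$ is
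\begin{equation}\label{eq:J}
J(n)=\sup_{1\le\tau\le n}\frac{\E[\tau\,m_\tau^2]}{\E[\tau]},
\end{equation}
where $\tau$ ranges over stopping times of $(\xi_t)$. It measures the information per answer available to a supervisor who can mark answers and dismiss workers at will. The index is nondecreasing in $n$, and $\mu^2\le J(n)\le1$.

\begin{lemma}\label{lem:lower}
Suppose the requester knows $F_1,\dots,F_M$, and may also put $G\ge0$ additional gold items to workers at the usual prices. Every $\alpha$-accurate algorithm satisfies, for every $x$,
\[
\E[\mathrm{cost}]\ge c\,NL\,\min_k\frac{p_k}{J_k(N+G)}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:basic}. With $G=0$, this is our benchmark. We denote a minimizing class by $k^*$, which in general depends on $N$. Note that the index is defined through the marks $\xi_t$, which an unsupervised requester never sees. It is therefore not evident that the benchmark can be approached.

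\section{Screening Workers without Ground Truth}\label{sec:alg}

Our algorithm, ISW ({\bf I}nference with {\bf S}creened {\bf W}orkers), is given as Algorithm~\ref{alg:isw}. It runs in rounds, with a budget parameter $B$ that doubles from one round to the next. The \emph{explore} phase guesses an answer key for the first $n$ items, and audits rules for screening workers against this key. If a rule passes its audit, the \emph{exploit} phase uses it to label all items. We write
\[
L_i=L+i\log2,\qquad \U_n=\{2^{-l}:0\le l\le\lceil\log_2n\rceil\}.
\]
Every subroutine recruits new workers. The results of this section are proved in Appendices~\ref{app:index} and~\ref{app:alg}.

\begin{algorithm}[t]
\caption{ISW}\label{alg:isw}
\begin{algorithmic}[1]
\State \textbf{Input}: prices $p_k$, items $[N]$, tolerance $\alpha$; set $i\gets1$
\For{$B=2^r\min_kp_k$, $r=0,1,2,\dots$}
 \ForAll{$k$ with $p_k\le B$}\Comment{Explore Phase}
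  \State $\Lambda\gets\lceil\log_2(16MNB/p_k)\rceil$
  \State $b\gets B/(Mp_k\Lambda^2)$
  \ForAll{$n\le\min(N,b/\Lambda^2)$ equal to $N$ or to a power of two}
   \State $y\gets\mathrm{FindKey}(k,n,\Lambda,\Lambda b)$
   \State Audit $(k,n,y,u)$ for each $u\in\U_n$
  \EndFor
 \EndFor
 \If{an audit passed in this round}\Comment{Exploit Phase}
  \State Run the first passing plan, with threshold $L_i$ and spending cap $700B$
  \State \textbf{if} all items are decided \textbf{then return} the decisions
  \State Discard the decisions and set $i\gets i+1$
 \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Explore Phase: Recovering an Answer Key}

Suppose that many workers answer the same $t$ \emph{exam} items. Each possible key selects a panel of top scorers, and the true key selects a skilled panel. The average skill of a panel can be measured without labels, from the size of its majorities on separate \emph{check} items. There are only $2^t$ keys, so about $t$ check items suffice to measure all panels at once. The best panel then labels further \emph{target} items.

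Algorithm~\ref{alg:key} tries this for several exam lengths and panel sizes. Let $\T_n$ consist of $0$ and those $t\in[1,n-2]$ for which $t$ or $n-t$ is a power of two. Put $d_0=n$, and $d_t=\lfloor(n-t)/2\rfloor$ for $t\ge1$.

\begin{algorithm}[t]
\caption{FindKey$(k,n,\Lambda,b)$}\label{alg:key}
\begin{algorithmic}[1]
\ForAll{$t\in\T_n$ and $r\in\{2,4,\dots,2^\Lambda\}$}
 \State $b'\gets b/(2\Lambda^2\lceil n/d_t\rceil)$, $h\gets\lfloor b'/(4t+4)\rfloor$
 \State Skip this pair if $r>h$ or $rn>b'/2$
 \State Split $[n]$ into $\lceil n/d_t\rceil$ blocks of size at most $d_t$
 \ForAll{blocks $D$}
  \State Fix disjoint $A,A'\subseteq[n]\setminus D$ with $|A|=t$ and $|A'|=\min(t,d_t)$
  \State Ask $h$ new workers of class $k$ about $A\cup A'$
  \State For $y\in\{\pm1\}^A$, let $\Pi_y$ be the $r$ workers who agree most with $y$ on $A$ (ties by arrival order)
  \State Pick $y$ maximizing $\sum_{j\in A'}|\sum_{w\in\Pi_y}z_{wj}|$
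  \State For $j\in D$, ask $\Pi_y$ about $j$ and record the score $r^{-1/2}\sum_{w\in\Pi_y}z_{wj}$
 \EndFor
\EndFor
\State \textbf{return}, for each $j\in[n]$, the sign of its score of largest magnitude ($+1$ if there is no nonzero score)
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:key}
For $\Lambda\ge\log_2(16n)$, FindKey buys at most $b$ answers. If $b\ge C\Lambda^6n/J_k(n)$ and $2^\Lambda\ge b$, it returns $(x_1,\dots,x_n)$ with probability at least $0.95$.
\end{lemma}

\subsection{Explore Phase: Choosing a Plan}

The optimal rule in~\eqref{eq:J} depends on the unknown distribution. However, a short list of straight-line rules always contains a good one. Let $\tau_u$ be the first $t\le n$ at which $S_t<ut/2-2/u$, with $\tau_u=n$ if there is no such $t$.

\begin{lemma}\label{lem:line}
For every skill distribution and every $n$, some $u\in\U_n$ satisfies $\E[\tau_um_n^2]\ge cJ(n)\,\E[\tau_u]$.
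\end{lemma}

A \emph{plan} consists of a class $k$, a length $n$, a key $y\in\{\pm1\}^n$, a slope $u$, and weight functions $f_1,\dots,f_n$. Each $f_j$ is a nondecreasing map from $\{-n,\dots,n\}$ to $\{0,2^{-\Lambda},2^{1-\Lambda},\dots,1/8\}$.

A \emph{trial} of the plan on a set $D\subseteq[N]$, with $|D|\le n$, uses one new worker. Draw a probation length $U$ uniformly from $[n]$. Ask about items $1,2,\dots,n$ in order, and put $\eta_t=y_tz_t$. Dismiss the worker at the first $t<U$ with
\[
\eta_1+\dots+\eta_t<ut/2-2/u-2.
\]
A worker who is not dismissed answers all of $[n]\cup D$.

For $j\le n$, let $\eta^j$ be $\eta$ with its $j$-th entry replaced by $+1$. Define the weight
\[
W_j=f_j\Big(\sum_{l\le n}\eta^j_l\Big)\,\mathbf I\Big(\sum_{l\le t}\eta^j_l\ge\frac{ut}2-\frac2u\ \ \forall t<U\Big),
\]
and put $W_j=W_n$ for $j>n$. The worker's \emph{vote} on $j\in D$ is $Y_j=W_jz_j$. Dismissal forces $W_j=0$, so votes can always be computed from the answers bought. Also, $W_j$ does not depend on $z_j$.

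Let $T\le n$ be the number of items of $[n]$ that the worker answers, so that a trial buys at most $2T$ answers. The \emph{gain} of the plan is $g=\min_j\E[\theta W_j-2W_j^2]$.

An \emph{audit} has an allowance of $b$ answers, and runs trials with $D=[n]$ as long as at least $n$ of them remain. Collecting the answers does not involve the weight functions. The audit \emph{passes} if, for each $j\le n$, some $f_j$ gives
\[
\Big|\sum Y_j\Big|-4\sum Y_j^2\ \ge\ \ell:=4\Lambda^2+\frac{NL_i}{Mn\Lambda^2},
\]
where the sums run over trials. These functions complete the plan. We call a plan \emph{sound} if $g>0$ and $\E[T]/g\le8b/\ell$.

\begin{lemma}\label{lem:audit}
Consider an audit in Algorithm~\ref{alg:isw}.

(a) For any key, the probability that it passes with a plan that is not sound is at most $2e^{-\Lambda^2}$.

(b) Suppose the key is correct, $u$ is as in Lemma~\ref{lem:line}, and $B\ge Cp_k(NL_i+Mn\Lambda^4)/J_k(n)$. Then it passes with probability at least $0.98$.
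\end{lemma}

\subsection{Exploit Phase: Weighted Sequential Voting}

The exploit phase repeats trials of the chosen plan. In each trial, $D$ consists of $n$ undecided items, or of all undecided items if fewer remain. Item $j$ is decided as $\mathrm{sign}(\sum Y_j)$ once its votes in this phase satisfy
\[
\Big|\sum Y_j\Big|-\frac12\sum Y_j^2\ge L_i.
\]

\begin{lemma}\label{lem:exploit}
With any plan, each item is decided wrongly with probability at most $e^{-L_i}$. With a sound plan, all items are decided within the spending cap with probability at least $0.9$.
\end{lemma}

\subsection{Performance Guarantee}

\begin{theorem}\label{thm:main}
ISW is $\alpha$-accurate. For every instance and every $x$, its expected cost is at most
\[
C\min_{k\in[M],\,n\le N}\ \frac{p_k}{J_k(n)}\left(NL+Mn\log^7\frac{2MNL}{J_k(n)}\right).
\]
\end{theorem}

The theorem has the following consequences.

$\bullet$ Let $n^*$ be the least $n$ with $J_{k^*}(n)\ge J_{k^*}(N)/2$. ISW pays at most
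\[
C\left(1+\frac{Mn^*}{NL}\log^7\frac{2MNL}{J_{k^*}(N)}\right)
\]
times the cost of the best algorithm tailored to the instance. This ratio is always at most $M$ times a polylogarithm. On a fixed platform $n^*$ is bounded, so the second summand vanishes as $N\to\infty$ at any fixed $\alpha$. It also vanishes as $\alpha\to0$ at any fixed $N$.

$\bullet$ Gold labels have little statistical value. A requester with $G\le N$ gold items can discard their labels and run ISW on all $N+G$ items. By Lemma~\ref{lem:lower}, no use of those labels improves on this by more than the above ratio, evaluated at $N+G$.

$\bullet$ In the symmetric model of~\cite{dnh}, $J_k(n)=\mu_k^2$ and $n^*=1$. The start-up term is then polylogarithmic in $N$. We need neither a minimum number of items nor three worker classes.

$\bullet$ The error bound uses only that answers are conditionally independent and no worse than guesses. It therefore also holds with asymmetric confusion matrices and items of unequal difficulty. The cost bound uses the one-coin model.

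\section{Polynomial-Time Approaches}\label{sec:poly}

In an audit, the best $f_j$ for each sign of $\sum Y_j$ can be found by dynamic programming, because the objective is a sum over the arguments of $f_j$. Thus the only expensive step of ISW is the search over keys. Let Fast-ISW be the variant in which FindKey uses only $t=0$, so that the key comes from majority votes. Its running time is polynomial in $M$, $N$ and the number of answers bought.

Write $\Gamma_k=N/J_k(N)$, so that the benchmark is of order $\min_kp_kL\Gamma_k$.

\begin{theorem}\label{thm:fast}
Fast-ISW is $\alpha$-accurate, and its expected cost is at most
\begin{equation}\label{eq:fast}
C\min_{k,\,n\le N}p_k\left(\frac{NL}{J_k(n)}+\frac{Mn}{\mu_k^2}\log^7\frac{2MNL}{\mu_k^2}\right).
\end{equation}
This is at most $C\min_kMp_kL\,\Gamma_k^2\log^{10}(2ML\Gamma_k)$.
\end{theorem}

We next show that the square cannot be avoided. Consider a matrix with $R$ rows and $\kappa d$ columns, whose columns are split into $\kappa$ known blocks of size $d$. Under $H_0$, the entries are independent uniform signs. Under $H_1$, we also choose $r$ rows, and one column from each block, uniformly at random, and set all entries at their intersections to $+1$. The following is the $k$-partite bipartite planted clique conjecture of Brennan and Bresler~\cite{bb}, in the form that we need.

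\begin{conjecture}\label{conj}
Take any sequence of parameters for which $R\to\infty$, $R$ and $\kappa d$ are polynomially related, $r=o(\sqrt R)$, and $\kappa=o(\sqrt{\kappa d})$. No randomized polynomial-time test distinguishes $H_0$ from $H_1$ with both error probabilities tending to zero.
\end{conjecture}

\begin{theorem}\label{thm:hard}
Let $M=1$, $p_1=1$, $\alpha=1/8$ and $\epsilon\in(0,1)$. There is a sequence of instances, with $N\to\infty$ and $\Gamma=N/J(N)$ polynomial in $N$, that has the following properties.

(a) ISW has expected cost $\Gamma^{1+o(1)}$.

(b) Given the true labels of $o(N)$ items, an $\alpha$-accurate algorithm with polynomial expected running time has expected cost at most $\Gamma^{1+o(1)}$.

(c) Assume Conjecture~\ref{conj}. Without gold items, no $\alpha$-accurate algorithm with polynomial expected running time has expected cost at most $\Gamma^{2-\epsilon}$ for all $x$ and all large instances. This holds even if the skill distribution is known.
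\end{theorem}

Both theorems are proved in Appendix~\ref{app:poly}. Under the conjecture, they show that $2$ is the best exponent of $\Gamma$ that an efficient unsupervised requester can guarantee.

\section{Case Study}\label{sec:case}

We now evaluate the index for one class of unit price. Let $F_{\beta,\Delta}$ be the crowd in which a fraction $\beta$ of the workers have skill $\Delta$ and the rest guess.

\begin{lemma}\label{lem:case}
(a) For any $F$ supported on $[0,\Delta]$, if $n\Delta^2\le1$ then $J(n)\asymp\mu^2$.

(b) For $F_{\beta,\Delta}$ and $n\ge n_0:=\lceil32\Delta^{-2}\log(4/\beta)\rceil$, we have $J(n)\asymp\Delta^2\min(1,\beta n\Delta^2)$.
\end{lemma}

The proof is in Appendix~\ref{app:case}, and Table~\ref{tab} lists the resulting costs. Its last column comes from Lemma~\ref{lem:lower} with a point mass at $\beta\Delta$. ISW attains the middle column up to the ratio stated after Theorem~\ref{thm:main}.

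\begin{table}[t]
\centering
\caption{Order of the total cost for the crowd $F_{\beta,\Delta}$}\label{tab}
\begin{tabular}{lcc}
\toprule
Items & Benchmark & Random querying\\
\midrule
$N\le\Delta^{-2}$ & $NL/(\beta\Delta)^2$ & $NL/(\beta\Delta)^2$\\
$N\ge n_0$ & $L/(\beta\Delta^4)+NL/\Delta^2$ & $NL/(\beta\Delta)^2$\\
\bottomrule
\end{tabular}
\end{table}

$\bullet$ For $N\le\Delta^{-2}$, tracking workers improves the benchmark by only a constant factor, which supports the class-level modeling of~\cite{dnh}. For large $N$, it saves a factor of order $\beta^{-2}$. It also saves a factor of order $\beta^{-1}$ over the rate of~\cite{kos}.

$\bullet$ Labeling $\lfloor\Delta^{-2}\rfloor$ items costs at least $cL/(\beta^2\Delta^4)$. Labeling $n_0$ items costs $L/(\beta\Delta^4)$, up to logarithms. Enlarging the dataset by a logarithmic factor thus divides the \emph{total} bill by nearly $1/\beta$.

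$\bullet$ At $N=n_0$, a key obtained by majority vote costs about $1/(\beta^2\Delta^4)$, which cancels this saving. The instances of Theorem~\ref{thm:hard} lie in this regime, up to a logarithmic factor in $N$.

\section{Concluding Remarks}

In the one-coin model, an unsupervised requester can screen workers almost as cheaply as a supervised one, on a dataset of any size. The substantial benefit of gold labels is computational. Under Conjecture~\ref{conj}, they can reduce the bill of an efficient requester to about its square root.

We have not optimized the constants or the start-up term, and we do not claim that the latter is tight. Two further questions remain open. One is the optimal polynomial-time cost of each individual instance. The other is the cost with asymmetric confusion matrices, where gold labels may have statistical value if one label is rare.

\onecolumn
\appendices

\section{Basic Facts and the Lower Bound}\label{app:basic}

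We write $P_v$ and $\E_v$ for the law under which the $\xi_t$ are i.i.d.\ signs of mean $v$, and put $Q(n)=\E[m_n^2]$. We use Hoeffding's bound $\E_ve^{a\xi}\le e^{av+a^2/2}$. We also use Ville's inequality: a nonnegative supermartingale started at $1$ ever reaches $e^a$ with probability at most $e^{-a}$.

\subsection{Facts about the posterior mean}

\textbf{(F1)} We have $m_t=m(t,S_t)$, where for real $s\in[-t,t]$,
\[
m(t,s)=\frac{\int\theta\,\mathcal L(\theta)\,dF}{\int\mathcal L(\theta)\,dF},\qquad \mathcal L(\theta)=(1-\theta^2)^{(t-s)/2}(1+\theta)^s.
\]
Raising $s$ multiplies $\mathcal L$ by an increasing function of $\theta$, so $m(t,s)$ is nondecreasing in $s$. At $s=0$ the function $\mathcal L$ is nonincreasing, so $m(t,0)\le\mu$.

\textbf{(F2)} Let $V_t$ be the posterior variance of $\theta$ after $t$ answers. Bayes' rule gives
\[
m_{t+1}-m_t=\frac{\xi_{t+1}V_t}{1+m_t\xi_{t+1}}.
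\]
Since $V_t\le m_t(\bar\theta-m_t)$, it follows that $(1-\bar\theta)m_t\le m_{t+1}\le2m_t$. By exchangeability, the same comparison holds when any single answer is removed from a record.

\textbf{(F3)} Since $m_t^2$ is a submartingale, $\E[\tau m_\tau^2]\le\E[\tau m_n^2]$ for stopping times $\tau\le n$. Hence $\mu^2\le Q(n)\le J(n)\le nQ(n)\le n\E[\theta^2]$.

\textbf{(F4)} For $t\ge1$ and $\delta>0$, we have $P(\theta-m_t\ge\delta)\le e^{-t\delta^2/8}$. To see this, put $X=\theta-S_t/t$. Then $\E e^{aX}\le e^{a^2/(2t)}$ for all real $a$, and $\theta-m_t=X-\E[X\mid\xi_1,\dots,\xi_t]$. The Cauchy--Schwarz and Jensen inequalities give $\E e^{a(\theta-m_t)}\le e^{2a^2/t}$. Now take $a=t\delta/4$.

\textbf{(F5)} If $X\in[0,1]$ and $\E[X^2]=q>0$, then some $a\in(0,1]$ satisfies $a^2P(X\ge a)\ge q/(2\log(2/q))$. Indeed, over $[\sqrt{q/2},1]$ the integral of $2aP(X\ge a)$ is at least $q/2$, while the integral of $2/a$ is $\log(2/q)$.

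\subsection{Proof of Lemma~\ref{lem:lower}}

Fix $x$, and assume that the expected cost is finite. Index the workers by class and order of recruitment. Give each worker $w$ an independent sequence $(\xi_t)$, read in the order in which $w$ is questioned. Let $\tau_w$ be the number of answers bought from $w$, and let $\bar m_w$ be the posterior mean $m_{\tau_w}$ computed from them. Fix the algorithm's random bits and the sequences of all other workers. Then $\tau_w$ is either identically zero or a stopping time in $[1,N+G]$. So, if $w$ is in class $k$,
\begin{equation}\label{eq:single}
\E[\tau_w\bar m_w^2]\le J_k(N+G)\,\E[\tau_w].
\end{equation}

Let $x^j$ be $x$ with label $j$ flipped. The likelihood ratio of the transcript under $x^j$ relative to $x$ is $\prod_w\rho_{wj}$. Here $\rho_{wj}=1$ if $w$ did not answer $j$. Otherwise,
\[
\rho_{wj}=\frac{1-m'x_jz_{wj}}{1+m'x_jz_{wj}},
\]
where $m'$ is the posterior mean computed from the other answers of $w$. Under the conditioning above, $w$ is questioned by a finite decision tree, and $\rho_{wj}$ is a likelihood ratio on its leaves. Hence $\E[\rho_{wj}]=1$. Moreover, $c\le\rho_{wj}\le C$, and $|\rho_{wj}-1|\le Cm'\le C\bar m_w$ by (F2). Using $-\log\rho\le1-\rho+C(\rho-1)^2$, we find that the Kullback--Leibler divergence between the transcript laws satisfies
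\[
\mathrm{KL}_j=\E\Big[-\sum_w\log\rho_{wj}\Big]\le C\sum_w\E[\bar m_w^2;\ w\text{ answered }j].
\]
Sums and expectations may be exchanged because the expected number of workers used is finite.

The Bretagnolle--Huber inequality~\cite{tsy} says that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Thus $\mathrm{KL}_j\ge\log(1/(4\alpha))\ge L/3$. Summing over $j\in[N]$ and applying~\eqref{eq:single} gives
\[
\frac{NL}3\le C\sum_w\E[\tau_w\bar m_w^2]\le C\max_k\frac{J_k(N+G)}{p_k}\,\E[\mathrm{cost}].
\]

\section{Structure of the Index}\label{app:index}

The next lemma bounds the index by quantities that involve no stopping rule.

\begin{lemma}\label{lem:crit}
There is a constant $C_0\ge1$ with the following property. Suppose that $\lambda\ge Q(n)$ and
\begin{equation}\label{eq:crit}
\E[m_n^2;\ S_n\ge un]\le\frac{32\lambda}{nu^2}\qquad\text{for all }u\in\U_n\text{ with }u\ge4\sqrt\lambda.
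\end{equation}
Then $J(n)\le C_0\lambda$.
\end{lemma}

\begin{proof}
Let $u_0$ be the least integer power of two that is at least $\max(4\sqrt\lambda,2/\sqrt n)$. If $u_0>1/4$, then $\lambda>1/256$ or $n<64$, and the claim follows from $J(n)\le\min(1,nQ(n))$. So assume $u_0\le1/4$, in which case $u_0\in\U_n$.

Fix a stopping time $\tau$ and an independent $U$ uniform on $[n]$. Put $\tau'=n$ if $U\le\tau$, and $\tau'=\tau$ otherwise. This is a randomized stopping time with $\E\tau'\le2\E\tau$. With $h(s)=P(\tau'=n\mid S_n=s)$, (F3) gives
\begin{equation}\label{eq:h}
\E[\tau m_\tau^2]\le n\,\E[m_n^2h(S_n)].
\end{equation}

\emph{Step 1: bounding $h$.} Since $P(\theta\le2\mu)\ge1/2$, there is a $\theta_0\in[0,2\mu]$ with $\E_{\theta_0}\tau'\le4\E\tau$. Note that $2\mu\le2\sqrt\lambda\le u_0/2$. Define
\[
Z=4\tau'+2\max_{t\le\tau'}(S_t-\theta_0t)^2,\qquad \psi(u)=P_{\theta_0}(Z\ge u^{-2}).
\]
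Doob's $L^2$ inequality gives $\E_{\theta_0}Z\le12\E_{\theta_0}\tau'$. Summing a geometric series, we obtain
\begin{equation}\label{eq:doob}
\sum_{u\in\U_n}\frac{\psi(u)}{u^2}\le\frac43\,\E_{\theta_0}Z\le64\,\E\tau.
\end{equation}
We claim that
\begin{equation}\label{eq:hs}
h(s)\le C\psi(u)\qquad\text{for }u\in\U_n,\ u\ge u_0,\ 0\le s\le2un.
\end{equation}
For $u\ge1/2$, this holds because $Z\ge4$. For $u\le1/4$, let $\sigma$ be the first $t$ with $t+S_t^2\ge u^{-2}$. Then $\sigma\le u^{-2}\le n/4$ and $|S_\sigma|\le1/u$. Take a path $\omega$ stopped at $\sigma$, with length $t$ and endpoint $y$, and put $v=s/n\le1/2$. By Stirling's formula,
\[
P(\omega\mid S_n=s)=P_v(\omega)\,\frac{P_v(S_{n-t}=s-y)}{P_v(S_n=s)}\le CP_v(\omega),
\]
since the numerator is at most $C/\sqrt n$ and the denominator is at least $c/\sqrt n$. For every $v'\in[0,2u]$, the quantity $2^tP_{v'}(\omega)=(1-v'^2)^{(t-y)/2}(1+v')^y$ lies between two positive constants. Hence $P_v(\omega)\le CP_{\theta_0}(\omega)$.

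The event $\{\tau'\ge\sigma\}$ contains $\{\tau'=n\}$ and is determined by $U$ and $\omega$. Therefore $h(s)\le CP_{\theta_0}(\tau'\ge\sigma)$. On this event, since $\theta_0^2\sigma\le1/4$,
\[
u^{-2}\le\sigma+2(S_\sigma-\theta_0\sigma)^2+2\theta_0^2\sigma^2\le Z.
\]
This proves~\eqref{eq:hs}.

\emph{Step 2: large scores.} By~\eqref{eq:crit} and~\eqref{eq:hs}, the range $un\le S_n<2un$ with $u\ge u_0$ contributes at most $C\lambda\psi(u)/u^2$ to the right side of~\eqref{eq:h}. By~\eqref{eq:doob}, these ranges together contribute at most $C\lambda\E\tau$.

\emph{Step 3: small scores.} Since $nP(\tau'=n)\le2\E\tau$, any range on which $m_n^2\le C\lambda$ contributes at most $C\lambda\E\tau$. By (F1), this covers $S_n\le0$. It remains to treat $0<S_n<u_0n$.

If $4\sqrt\lambda\le2/\sqrt n$, then $nu_0^2\le16$. By~\eqref{eq:hs} and~\eqref{eq:doob}, the contribution is at most $CnQ(n)\psi(u_0)\le C\lambda\E\tau$.

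Otherwise $u_0\le8\sqrt\lambda$, and it suffices to show that $m(n,u_0n)\le6u_0$. At $s=u_0n$, the function $\mathcal L$ increases on $[0,u_0]$ from $\mathcal L(0)=1$, so $\int\mathcal L\,dF\ge1/2$. For $\theta\ge4u_0$,
\[
\theta\mathcal L(\theta)\le\theta e^{-3n\theta^2/8+nu_0\theta}\le\theta e^{-n\theta^2/8}\le2/\sqrt n\le u_0.
\]
Thus $m(n,u_0n)\le4u_0+2u_0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:line}}

We begin with two facts that hold for all $u\in(0,1]$:
\begin{equation}\label{eq:line}
S_{\tau_u}\ge u\tau_u/2-4/u,\qquad P_v(\tau_u<n)\le e^{-2}\quad\text{for }v\ge u.
\end{equation}
The first holds because the walk is on or above the line at time $\tau_u-1$. The second is Ville's inequality for $\exp(-u(S_t-ut/2))$.

Let $\lambda=\max_{u\in\U_n}\E[\tau_um_n^2]/\E[\tau_u]$. We verify the hypotheses of Lemma~\ref{lem:crit}. For the smallest slope $u\le1/n$, the line is never crossed, so $\lambda\ge Q(n)$.

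Now let $u\ge4\sqrt\lambda$. By Wald's identity and the Cauchy--Schwarz inequality,
\[
\E S_{\tau_u}=\E[\theta\tau_u]=\E[m_n\tau_u]\le\sqrt\lambda\,\E\tau_u\le u\,\E\tau_u/4.
\]
Together with~\eqref{eq:line}, this gives $\E\tau_u\le16/u^2$.

Let $s\ge un$ be a possible value of $S_n$, and put $v=s/n$. The probability $P(\tau_u<n\mid S_n=s')$ is nonincreasing in $s'$, as one sees by changing a random negative step into a positive one. Also $P_v(S_n\le s)\ge1/2$, because a binomial variable with an integer mean has that mean as its median~\cite{kb}. Hence $P(\tau_u<n\mid S_n=s)\le2e^{-2}<1/2$. It follows that
\[
\frac n2\,\E[m_n^2;\ S_n\ge un]\le\E[\tau_um_n^2]\le\frac{16\lambda}{u^2},
\]
which is~\eqref{eq:crit}. Therefore $\lambda\ge J(n)/C_0$.

\subsection{Existence of a good exam}

\begin{lemma}\label{lem:exam}
Let $J=J(n)$ and $\Lambda\ge\log_2(16n/J)$. There exist $t\in\T_n$ and $a\in(0,1]$ such that $q=P(m_t\ge a)>0$ and
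\[
n/d_t\le C\Lambda,\qquad (t/q+n)/a^2\le C\Lambda^2n/J.
\]
\end{lemma}

\begin{proof}
Put $\lambda=J/(2C_0)$, and let $K$ be a large constant.

\emph{Case 1: $Q(n)\ge\lambda/(K\Lambda)$.} Here $\log(n/Q(n))\le C\Lambda$. The variance $V_t$ is the posterior mean of $\theta(\theta-m_t)$, so $V_t\le\delta m_t+P(\theta-m_t\ge\delta\mid\xi_1,\dots,\xi_t)$ for any $\delta>0$. By (F2) and (F4), for $1\le t<n$,
\[
Q(t+1)-Q(t)\le C\,\E[V_t^2]\le C\big(\delta^2Q(n)+e^{-t\delta^2/8}\big).
\]
Take $\delta^2=16\log(n/Q(n))/n$. For $t\ge n/2$, the right side is then at most $C_1\Lambda Q(n)/n$, for a constant $C_1\ge1$.

If $n\ge4C_1\Lambda$, let $n-t$ be the largest power of two not exceeding $n/(2C_1\Lambda)$. Then $Q(t)\ge Q(n)/2$. Otherwise let $t=\max(n-2,0)$, for which (F2) gives $Q(t)\ge Q(n)/16$. In both situations, $t\in\T_n$ and $n/d_t\le C\Lambda$. Applying (F5) to $m_t$ yields an $a$ with $a^2q\ge cJ/\Lambda^2$. The claim follows since $t/q+n\le2n/q$.

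\emph{Case 2: $Q(n)<\lambda/(K\Lambda)$.} Since $J>C_0\lambda$, Lemma~\ref{lem:crit} shows that~\eqref{eq:crit} fails for some $u\ge4\sqrt\lambda$. The left side of~\eqref{eq:crit} is at most $Q(n)$, so $nu^2>32K\Lambda$. By the inequalities of Jensen and Hoeffding,
\[
\frac{32\lambda}{nu^2}<\E[\theta^2;\ S_n\ge un]\le\E[\theta^2;\ \theta\ge u/2]+e^{-nu^2/8}.
\]
For large $K$, the last term is at most $16\lambda/n$. Thus $\sum_v4v^2P(\theta\ge v)\ge16\lambda/(nu^2)$, where $v$ runs over $u/2,u,2u,\dots,1$. Since $\sum_vv^{-2}\le16/(3u^2)$, one of these values satisfies $P(\theta\ge v)\ge\lambda/(2nv^4)$.

Let $t$ be the power of two in $[K\Lambda/v^2,2K\Lambda/v^2)$, and let $a=v/2$. Then $t\le n/4$, so $t\in\T_n$ and $d_t\ge n/4$. For large $K$, (F4) gives
\[
q\ge P(\theta\ge v)-e^{-K\Lambda/32}\ge\lambda/(4nv^4).
\]
Since $v^2\ge4\lambda$, we conclude that $(t/q+n)/a^2\le(32K\Lambda+1)n/\lambda$.
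\end{proof}

\section{Proofs for ISW}\label{app:alg}

\subsection{Proof of Lemma~\ref{lem:key}}

Each block uses at most $2th+rn\le b'$ answers, and $|\T_n|\le2\Lambda$. So the total is at most $b$.

The hypotheses of the second claim imply $\Lambda\ge\log_2(16n/J)$. There are at most $2\Lambda^2n$ scores. Given a panel and its skills, $x_j$ times its score on $j$ is a normalized sum of independent signs with nonnegative means. By Hoeffding's inequality, except with probability $2\Lambda^2ne^{-9\Lambda/2}<0.01$, every score of magnitude at least $3\sqrt\Lambda$ has the correct sign. It remains to show that each item receives such a score.

Take $t,a,q$ from Lemma~\ref{lem:exam}. Let $r$ be the power of two in $[K'\Lambda/a^2,2K'\Lambda/a^2)$, for a large constant $K'$. We have $b'\ge cb/\Lambda^3$. If the constant in the hypothesis on $b$ is large enough, it follows that $h\ge2r/q$ and $rn\le b'/2$. (When $t=0$, note that $q=1$.) In particular $r\le2^\Lambda$, and the pair $(t,r)$ is not skipped. Fix one of its blocks $D$, and let $\theta_y$ be the average skill of $\Pi_y$.

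\emph{The true key selects a good panel.} By Chernoff's bound, at least $r$ of the $h$ workers have $m_t\ge a$ on the exam, except with probability $e^{-r/4}$. By (F1), all members of $\Pi_{x_A}$ then have $m_t\ge a$. Given the exam answers, the skills are independent, lie in $[0,1]$, and have means $m_t$. Hence $\theta_{x_A}\ge a/2$, except with a further probability $e^{-ra/8}$.

\emph{The chosen panel is nearly as good.} If $t=0$, there is only one panel. Otherwise put $t'=|A'|\ge1$, and note that $t\le C\Lambda t'$. Condition on the skills and the exam answers, which fixes all panels. The check statistic of $y$ equals
\[
\max_{y'\in\{\pm1\}^{A'}}\ \sum_{j\in A'}\sum_{w\in\Pi_y}y'_jz_{wj},
\]
and the largest mean among these sums is $rt'\theta_y$. All $2^{t+t'}$ sums lie within $rt'a/8$ of their means, except with probability
\[
2^{t+t'+1}e^{-rt'a^2/128}\le e^{-5\Lambda}.
\]
The chosen panel then has average skill at least $a/4$.

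\emph{The chosen panel labels its block.} Given the skills, the answers on $D$ are independent of the selection. So $x_j$ times the score on $j\in D$ has mean at least $\sqrt r\,a/4\ge6\sqrt\Lambda$. It is at least $3\sqrt\Lambda$, except with probability $e^{-9\Lambda/2}$.

For large $K'$, these failure probabilities, summed over all blocks and items, total at most $4ne^{-9\Lambda/2}<0.01$.

\subsection{Exponential moments of a vote}

Write $W=W_j$ and $Y=Y_j$. Given $\theta$, the weight $W$ is independent of $z_j$. Therefore $\E[e^{\sigma Y}\mid\theta,W]\le\exp(\sigma x_j\theta W+W^2/2)$ for $\sigma=\pm1$. We also have $Y^2=W^2$, and $|\theta W-aW^2|\le W$ for $0\le a\le8$. Using $e^v\le1+v+v^2$ for $|v|\le1$, we obtain
\begin{align}
\E e^{-x_jY-Y^2/2}&\le\E e^{-\theta W}\le1,\label{eq:v1}\\
\E e^{-(x_jY-Y^2/2)}&\le\E e^{-\theta W+W^2}\le e^{-\E[\theta W-2W^2]},\label{eq:v2}\\
\E e^{\sigma Y-4Y^2}&\le\E e^{\theta W-7W^2/2}\le e^{\E[\theta W-2W^2]},\label{eq:v3}\\
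\E e^{-(x_jY-4Y^2)}&\le\E e^{-\theta W+9W^2/2}\le e^{-\E[\theta W-6W^2]}.\label{eq:v4}
\end{align}

\subsection{Proof of Lemma~\ref{lem:audit}}

Let $H$ be the number of trials in the audit. View them as the start of an infinite i.i.d.\ sequence.

(a) There are at most $(2n+2)^\Lambda\le2^{\Lambda^2}$ weight functions. Apply~\eqref{eq:v3} and Ville's inequality to each $j$, $f_j$ and $\sigma$. Except with probability $2n2^{\Lambda^2}e^{-2\Lambda^2}\le e^{-\Lambda^2}$, every such choice satisfies
\[
\sum(\sigma Y_j-4Y_j^2)\le H\,\E[\theta W_j-2W_j^2]+2\Lambda^2.
\]
A passing plan then has $Hg\ge\ell-2\Lambda^2\ge\ell/2$.

Next, $T/n\in[0,1]$ implies $\E e^{-T/n}\le e^{-\E T/(2n)}$. By Ville's inequality, except with probability $e^{-\Lambda^2}$,
\[
H\,\E T\le2\sum T+2n\Lambda^2\le4b.
\]
These two bounds together give soundness.

(b) Write $J=J_k(n)$. With the correct key, $\eta=\xi$. Let $\tilde\tau$ be defined like $\tau_u$, with the line lowered by $2$. Then $T\le\tilde\tau+n\mathbf I(\tilde\tau\ge U)$, so $\E T\le2\E\tilde\tau$.

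We also have $\E\tilde\tau\le16\E\tau_u$. This is trivial for $n\le4$. For $n>4$ and any skill, the first four answers are correct with probability at least $1/16$. They raise the walk by $4-2u\ge2$ relative to the line. On this event, $\tau_u$ is therefore at least the value of $\tilde\tau$ for the subsequent walk. Hence $\E T\le32\E\tau_u$.

Let $m'$ be the posterior mean computed from the $n-1$ answers other than $j$. It is a nondecreasing function of $\sum_l\eta^j_l$, and $m'\ge m_n/2$ by (F2). Let $f_j$ be the largest allowed value not exceeding $m'/12$, so that $f_j\ge m'/24-2^{-\Lambda}$. The indicator in $W_j$ equals $1$ whenever $\tau_u\ge U$. Therefore
\[
\E[\theta W_j-6W_j^2]=\E[W_j(m'-6W_j)]\ge\frac12\E[W_jm']\ge\frac{\E[\tau_um_n^2]}{192\,n}-2^{-\Lambda}\ge\gamma:=\frac{cJ\,\E T}n.
\]
The last step uses Lemma~\ref{lem:line}, and the bound $2^{-\Lambda}\le p_k/(NB)\le J/(Cn)$ with $C$ large.

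By~\eqref{eq:v4} and Ville's inequality, $\sum(x_jY_j-4Y_j^2)\ge H\gamma-\Lambda^2$ for all $j\le n$, except with probability $ne^{-\Lambda^2}\le0.01$. The audit buys more than $b-n\ge b/2$ answers. So Markov's inequality gives $H\ge b/(200\,\E T)$, except with probability $0.01$. On these events $H\gamma\ge cJb/n$, which is at least $\ell+\Lambda^2$ by the hypothesis on $B$. Thus the audit passes.

\subsection{Proof of Lemma~\ref{lem:exploit}}

The votes received by item $j$ are i.i.d. A wrong decision requires $\sum(-x_jY_j-Y_j^2/2)\ge L_i$. By~\eqref{eq:v1} and Ville's inequality, this has probability at most $e^{-L_i}$.

Now let the plan be sound, and remove the spending cap. Let $\nu_j$ be the number of votes that item $j$ receives. By~\eqref{eq:v2}, $P(\nu_j>h)\le e^{L_i-hg}$. Summing over $h$ and using $g\le1$ gives
\[
\E\nu_j\le\frac{L_i+2}g,\qquad\E\max_j\nu_j\le\frac{L_i+\log N+2}g.
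\]
At most $\sum_j\nu_j/n$ trials have $|D|=n$, and every other trial includes the last item to be decided. Since $L_i\ge2$, the expected number of trials is at most $(4NL_i/n+\Lambda)/g$. By Wald's identity, the expected cost is at most
\[
\frac{2p_k\E T}g\Big(\frac{4NL_i}n+\Lambda\Big)\le\frac{16p_kb}\ell\Big(\frac{4NL_i}n+\Lambda\Big)\le64B+\frac{4B}{M\Lambda^3}\le70B.
\]
Markov's inequality completes the proof.

\subsection{Proof of Theorem~\ref{thm:main}}

By Lemma~\ref{lem:exploit}, the output for item $j$ is wrong with probability at most $\sum_{i\ge1}\alpha2^{-i}=\alpha$. Almost sure termination will follow from the cost analysis.

In a round, each class has at most $\Lambda$ values of $n$, and each of these has at most $\Lambda$ slopes. The explore phase thus costs at most $2B$, and the round at most $702B$. So the total cost is at most $1404$ times the final value of $B$.

For a given class, $\Lambda$ is at least $4+\log_2M$ and increases by one each round. By Lemma~\ref{lem:audit}(a), the expected number of unsound plans that ever pass is at most
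\[
M\sum_{\Lambda\ge4+\log_2M}2\Lambda^2e^{-\Lambda^2}<0.01.
\]
The same bound holds within one round, conditionally on the past. Each exploit run with a sound plan ends the algorithm with probability at least $0.9$. Hence the expected number of exploit runs is at most $0.01+10/9<2$.

Fix $k$ and $n$. We may assume that $n$ equals $N$ or a power of two, because rounding up at most doubles $n$ and does not decrease $J=J_k(n)$. Call a round \emph{good} if
\begin{equation}\label{eq:good}
B\ge Cp_k(NL_i+Mn\Lambda^7)/J
\end{equation}
for a large constant $C$. In a good round, Lemma~\ref{lem:key} (with allowance $\Lambda b$) and Lemma~\ref{lem:audit}(b) both apply. Conditionally on the past, a good round therefore ends the algorithm with probability at least $0.9\,(0.95\cdot0.98-0.01)>3/4$.

Put $\Lambda_*=\log(2MNL/J)$ and $B_*=p_k(NL+Mn\Lambda_*^7)/J$. Number the rounds so that round $0$ is the first with $B\ge B_*$. Let $I$ be the number of exploit runs before round $0$. In round $s\ge0$,
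\[
2^sB_*\le B\le2^{s+1}B_*,\qquad\Lambda\le C(1+s)\Lambda_*,\qquad L_i\le2(I+s+1)L.
\]
So there is a constant $C_2$ such that every round with $2^s\ge C_2(I+1)$ is good. From then on, $B$ doubles in each round, while the probability of continuing shrinks by a factor of at least $4$. The final value of $B$ thus has expectation at most $CB_*\,\E[I+1]\le CB_*$.

\section{Proofs for Polynomial-Time Algorithms}\label{app:poly}

\subsection{Proof of Theorem~\ref{thm:fast}}

Repeat the proof of Lemma~\ref{lem:key} with $t=0$, $a=\mu_k$ and $q=1$. It shows that the restricted FindKey succeeds with probability at least $0.95$ when $C\Lambda^3n/\mu_k^2\le b\le2^\Lambda$. Since $\mu_k^2\le J_k(n)$, the proof of Theorem~\ref{thm:main} goes through with~\eqref{eq:good} replaced by $B\ge Cp_k(NL_i/J+Mn\Lambda^7/\mu_k^2)$. This gives accuracy and~\eqref{eq:fast}.

For the second claim, fix a class and put $\Lambda_0=\log(2ML\Gamma)$. We have $\Gamma\ge N$, and $\E[\theta^2]\ge1/\Gamma$ by (F3). By (F5), there is a $v\in(0,1]$ such that $q=P(\theta\ge v)$ satisfies $v^2q\ge1/(2\Gamma\Lambda_0)$. Take $n=\min(N,\lceil K\Lambda_0/v^2\rceil)$, for a large constant $K$. Since $\mu\ge vq\ge1/(2v\Gamma\Lambda_0)$,
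\[
n/\mu^2\le C\Gamma^2\Lambda_0^3,\qquad\log(2MNL/\mu^2)\le C\Lambda_0.
\]
If $n=N$, then $N/J(n)=\Gamma$. Otherwise (F4) gives $P(m_n\ge v/2)\ge q-e^{-K\Lambda_0/32}\ge q/2$. Then $J(n)\ge Q(n)\ge v^2q/8$, and so $N/J(n)\le16\Gamma^2\Lambda_0$. Substituting into~\eqref{eq:fast} proves the claim.

\subsection{Proof of Theorem~\ref{thm:hard}}

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Fix an integer $a\ge16/\epsilon$. For large integers $s$, set
\[
d=2^s,\quad\kappa=s^4,\quad N=\kappa d,\quad R=d^a,\quad r=\lfloor\sqrt R/s\rfloor,\quad\beta=\frac rR,\quad\Delta=2\Phi\Big(\frac1{s\sqrt d}\Big)-1.
\]
The instance has $N$ items and crowd $F_{\beta,\Delta}$. In this proof, constants may depend on $a$. We have $N\Delta^2\asymp s^2$ and $\log(4/\beta)\asymp s$, so $n_0\asymp N/s$. Lemma~\ref{lem:case}(b) gives
\begin{equation}\label{eq:gamma}
\Gamma\asymp\frac1{\beta\Delta^4}=R^{1/2+2/a+o(1)},\qquad\Gamma^{2-\epsilon}\le R^{1-\epsilon/4+o(1)}.
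\end{equation}

Part (a) follows from Lemma~\ref{lem:lower} and Theorem~\ref{thm:main}.

For (b), let $n$ be the power of two in $[n_0,2n_0)$, and suppose the first $n=o(N)$ labels are given. Run ISW with this $n$ only, using the true key in place of FindKey. This takes polynomial expected time, and the proof of Theorem~\ref{thm:main} still applies. Since $N/J(n)\asymp s\Gamma$, the expected cost is at most $\Gamma^{1+o(1)}$.

For (c), suppose that such an algorithm $\mathcal A$ exists. The parameters $(R,r,\kappa,d)$ satisfy the conditions of Conjecture~\ref{conj}, and we construct a test that contradicts it.

\emph{Step 1: selecting rows.} Keep $s+1$ disjoint batches of $\lfloor R/s^3\rfloor$ rows each. For $l$ draws from a two-color urn of size $R$, sampling with and without replacement differ by at most $4l/R$ in total variation~\cite{df}. So under $H_1$, up to an error $o(1)$, each kept row is planted independently with probability $\beta$.

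\emph{Step 2: passing to Gaussians.} Independently replace each entry $+1$ by a sample from the density $\varphi(v-1/s)$. Replace each entry $-1$ by a sample from the density proportional to the positive part of $2\varphi(v)-\varphi(v-1/s)$. The latter can be drawn by rejection sampling from $\varphi$, with acceptance probability at least $1/2$.

The function $2\varphi(v)-\varphi(v-1/s)$ is negative only for $v>s\log2$, so its negative part has mass $e^{-\Omega(s^2)}$. A uniform sign is therefore mapped to within $e^{-\Omega(s^2)}$ of a standard normal, in total variation. There are only $2^{O(s)}$ entries. Hence, up to an error $o(1)$, the entries become independent unit-variance normals given the planted positions. Their mean is $1/s$ at those positions and $0$ elsewhere. Polynomially many bits of precision suffice here and below.

\emph{Step 3: passing to workers.} Let $\mathsf H$ be a $d\times d$ Hadamard matrix. In each row, multiply every block by the orthogonal matrix $\mathsf H/\sqrt d$, and then take signs. An unplanted row becomes $N$ independent uniform signs. A planted row becomes $N$ independent signs with means $\Delta x_j$. Here $x\in\{\pm1\}^N$ is the concatenation of the columns of $\mathsf H$ indexed by the planted positions.

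Thus, up to an error $o(1)$, the rows under $H_1$ are the complete answer sheets of independent workers from $F_{\beta,\Delta}$, for the labels $x$. Under $H_0$, they are uniform signs.

\emph{Step 4: the test.} Run $\mathcal A$ separately on each of the first $s$ batches, assigning an unused row to each new worker. Every adaptive query can be answered from these rows. Abort a run if it exhausts its batch, or if it exceeds $s$ times the polynomial bound on the expected running time. Declare $H_1$ if $\langle z,\hat x\rangle\ge\Delta N/4$ for some output $\hat x$ and some row $z$ of the last batch. This test runs in polynomial time.

Under $H_0$, the last batch is independent of the outputs. So the test errs with probability at most $sRe^{-N\Delta^2/32}+o(1)=o(1)$.

Under $H_1$, Markov's inequality and~\eqref{eq:gamma} show that a run is aborted with probability $o(1)$. The algorithm $\mathcal A$ makes at most $N/8$ errors in expectation. So each run returns an $\hat x$ with $\langle\hat x,x\rangle\ge N/2$ with probability at least $1/2-o(1)$. The runs are independent given $x$, and hence one of them does so with probability $1-o(1)$. The last batch contains a planted row with probability $1-o(1)$, because $\beta R/s^3\to\infty$. The inner product of that row with $\hat x$ has mean at least $\Delta N/2$, and falls below $\Delta N/4$ with probability at most $e^{-N\Delta^2/32}$.

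Both error probabilities therefore tend to zero, contradicting Conjecture~\ref{conj}.

\section{Proof of Lemma~\ref{lem:case}}\label{app:case}

(a) We may assume $\Delta\le\bar\theta$. For $s\ge0$ and $\theta\le\Delta$, we have $c\le(1-\Delta^2)^{n/2}\le\mathcal L(\theta)\le e^{s/\sqrt n}$. With $X=\max(S_n,0)/\sqrt n$, (F1) then gives $m_n\le C\mu e^X$. Hoeffding's bound gives $\E e^{3X}\le C$. Therefore $Q(n)\le C\mu^2$, and
\[
\E[m_n^2;\ S_n\ge un]\le\frac{\E[m_n^2X^2]}{nu^2}\le\frac{C\mu^2}{nu^2}.
\]
Lemma~\ref{lem:crit} yields $J(n)\le C\mu^2$, and (F3) gives the reverse bound.

(b) Clearly $J(n)\le\Delta^2$. Put $\lambda=\beta n\Delta^4$, so that $\lambda\ge\beta\Delta^2\ge Q(n)$. By the inequalities of Jensen and Markov,
\[
\E[m_n^2;\ S_n\ge un]\le\beta\Delta^2P_\Delta(S_n\ge un)\le\beta\Delta^2\,\frac{n^2\Delta^2+n}{u^2n^2}\le\frac{2\lambda}{nu^2}.
\]
So $J(n)\le C_0\beta n\Delta^4$, by Lemma~\ref{lem:crit}.

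For the lower bound, use the rule $\tau=\tau_\Delta$. The first part of~\eqref{eq:line} and Wald's identity give $\E_0\tau\le8/\Delta^2$, so $\E\tau\le8/\Delta^2+\beta n$. The second part of~\eqref{eq:line} and (F4) give
\[
P(\tau=n,\ m_n\ge\Delta/2)\ge\beta(1-e^{-2})-e^{-n\Delta^2/32}\ge\beta/2.
\]
Hence
\[
J(n)\ge\frac{\beta n\Delta^2/8}{8/\Delta^2+\beta n}\ge c\,\Delta^2\min(1,\beta n\Delta^2).
\]

\end{document}
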